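# Sample Complexity of Max-Sliced Wasserstein Distances on Cartan-Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced-Wasserstein distances can be estimated at a rate which does not depend on the dimension. On Euclidean spaces, this remains true when the average over directions is replaced by a maximum. Bonet, Drumetz and Courty proved the averaged bound on every Cartan-Hadamard manifold, suggested a max-sliced variant, and asked which Euclidean statistical results extend to these spaces. In this work, we determine how far their bound can be made uniform over directions. For compactly supported measures, the worst-case rate of the horospherical max-sliced distance of order $p$ has exponent exactly $\min\{1/(2p),2/(d-2)\}$. For $p=1$, a central limit theorem holds on all $d$-dimensional manifolds if and only if $d\le5$. Moreover, for both geodesic and horospherical projections, a rate depending only on moments exists if and only if $d\le3$. From dimension four on, convergence can be arbitrarily slow, however light the tails.

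## 1. Introduction

Hierarchical data and covariance matrices are commonly represented on manifolds of non-positive curvature. To compare distributions on such spaces, Bonet et al. (2024) introduced the Cartan-Hadamard Sliced-Wasserstein discrepancies $\mathrm{CHSW}_p$, which average one-dimensional transport costs over the geodesics through an origin. Under a moment condition, the empirical measure converges in $\mathrm{CHSW}_p$ at rate $n^{-1/(2p)}$. The constant involves neither the dimension nor the manifold (their Section 5.3).

When the slicing direction is learned from the data, one needs a bound valid for all directions at once, that is, a bound on the max-sliced distance (Deshpande et al., 2019). On Euclidean spaces, the same rate holds with an absolute constant for measures on the unit ball (Boedihardjo, 2025). In their Section 8, Bonet et al. propose max-CHSW, and ask whether the Euclidean statistical theory remains valid on any Cartan-Hadamard manifold. Since the directions still form a sphere of dimension $d-1$, one might expect a parametric rate. We show that the curse of dimensionality comes back, and we find its exact exponent.

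**Contributions.** After some background in Section 2, we prove in Section 3 two upper bounds on the complexity of the projections. One rests on a maximum principle for Busemann functions, the other on the non-planarity of $K_5$. In Section 4, we build smooth negatively curved manifolds whose projections can be prescribed. In Section 5, we deduce our main results, Theorems 6 and 7. For horospherical projections and $p=1$, they give the following worst-case rates, up to logarithms.

| | $d\le3$ | $4\le d\le6$ | $d\ge7$ |
|---|---|---|---|
| Unit ball, constant depending on the manifold | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/(d-2)}$ |
| Unit ball, constant depending only on $d$ | $n^{-1/2}$ | no rate | no rate |

## 2. Background

### 2.1 Slicing on Cartan-Hadamard Manifolds

**Projections.** Let $\mathcal M$ be a Cartan-Hadamard manifold of dimension $d\ge2$, i.e. a smooth, complete, simply connected manifold of non-positive sectional curvature. Fix an origin $o$. We write $\mathbb B_R$ for the closed ball of radius $R$ about $o$, $S_o$ for the unit sphere of $T_o\mathcal M$, and $\gamma_v(t)=\exp_o(tv)$. The geodesic and horospherical projections in direction $v\in S_o$ are
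$$P^v(x)=\operatorname*{argmin}_{t\in\mathbb R}d(x,\gamma_v(t)),\qquad B^v(x)=\lim_{t\to\infty}\big(d(x,\gamma_v(t))-t\big).$$
Both are 1-Lipschitz and vanish at $o$. We write $Q^v$ for either of them.

We use the standard comparison facts: $\log_x$ is 1-Lipschitz, norms of Jacobi fields are convex, and so are $d(x,\gamma(t))$ and $d(x,\gamma(t))^2-t^2$ along unit speed geodesics.

**Max-Sliced Distances.** While $\mathrm{CHSW}_p^p$ is the mean of $W_p^p(Q^v_\#\mu,Q^v_\#\nu)$ over $S_o$, we consider
$$\mathrm M_p(\mu,\nu)=\sup_{v\in S_o}W_p(Q^v_\#\mu,Q^v_\#\nu),$$
denoted $\mathrm{MG}_p$ when $Q=P$ and $\mathrm{MH}_p$ when $Q=B$. Note that $\mathrm M_p\ge\mathrm M_1$. Writing $\mu f=\int f\,\mathrm d\mu$, duality gives
$$\mathrm M_1(\mu,\nu)=\sup\{(\mu-\nu)(h\circ Q^v):\ v\in S_o,\ h\text{ 1-Lipschitz},\ h(0)=0\}.\tag{1}$$

### 2.2 Empirical Processes

**Entropy.** Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. For a class $\mathcal F$ of functions bounded by 1, let $I_n(\mathcal F)=\int_0^\infty\sqrt{\log N(\mathcal F,L^2(\hat\mu_n),t)}\,\mathrm dt$, where $N$ is the covering number. Symmetrization and Dudley's bound (van der Vaart and Wellner, 1996) give
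$$\mathbb E\sup_{f\in\mathcal F}|(\hat\mu_n-\mu)f|\le\mathbb E\sup_{f\in\mathcal F}W_1(f_\#\hat\mu_n,f_\#\mu)\le Cn^{-1/2}\big(1+\mathbb EI_n(\mathcal F)\big).\tag{2}$$
Here we use that the 1-Lipschitz functions on $[-1,1]$ vanishing at 0 have uniform-norm entropy $O(1/t)$. We will also use that the unit ball of $C^2(S^k)$ has entropy $O(t^{-k/2})$ (Kolmogorov and Tikhomirov, 1959).

**Shattering.** Points $x_1,\dots,x_N$ are *$\varepsilon$-shattered* by $\mathcal F$ if there are levels $\ell_i$ such that, for every set of indices $S$, some $f\in\mathcal F$ satisfies $f(x_i)\le\ell_i$ for $i\in S$ and $f(x_i)\ge\ell_i+\varepsilon$ otherwise. Let $\mathrm{fat}(\mathcal F,\varepsilon)$ be the largest such $N$. Theorem 1.2 of Rudelson and Vershynin (2006), applied to the restriction of $\mathcal F$ to the sample, gives
$$I_n(\mathcal F)\le C\int_0^2\sqrt{\min\{n,\mathrm{fat}(\mathcal F,t)\}}\,\mathrm dt.\tag{3}$$
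The constants in (2) and (3) are absolute.

## 3. Complexity of the Projections

This section contains the two geometric upper bounds. Their proofs are given in Appendix B.

### 3.1 On a Fixed Manifold

Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\{B^v:v\in S_o\}$ for the uniform norm on $\mathbb B_R$. Bounded second derivatives alone give $H(\varepsilon)=O(\varepsilon^{-d/2})$. We save one dimension by following rays. We save a second one because differences of nearby Busemann functions obey a maximum principle on transversal hypersurfaces.

**Proposition 1.** *As $\varepsilon\to0$, we have $H(\varepsilon)=o(\varepsilon^{-(d-2)/2})$ if $d\ge3$, and $H(\varepsilon)=O(\log(1/\varepsilon))$ if $d=2$. If the sectional curvature is bounded below, then $H(\varepsilon)=O(1/\varepsilon)$ in every dimension.*

### 3.2 In Dimension at Most Three

The constants above depend on the manifold. In low dimension, a topological obstruction gives a bound which does not. Let $\mathcal D$ be the class of the functions $f_y=d(\cdot,y)-d(o,y)$, $y\in\mathcal M$, restricted to $\mathbb B_1$.

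**Proposition 2.** *If $d\le3$, then $\mathrm{fat}(\mathcal D,\varepsilon)\le C\varepsilon^{-2}$ for all $\varepsilon>0$, with $C$ an absolute constant.*

### 3.3 Related Works

**Euclidean Rates.** Max-sliced rates were obtained by Nietert et al. (2022), among others, and limit laws by Xu and Huang (2022) and Xi and Niles-Weed (2022). Boedihardjo (2025, Corollary 1.3) proved the bound $CRn^{-1/(2p)}$ on Euclidean balls of radius $R$.

**Curved Spaces.** Jiang et al. (2026) prove uniform consistency of the horospherical depth, by a VC argument on symmetric spaces and by compactness on general Hadamard manifolds. Bhusal et al. (2026) study the VC dimension of balls in constant curvature. We know of no earlier sharp rate, uniform over directions, on general Cartan-Hadamard manifolds.

**Borrowed Ideas.** Exchanging the ends of crossing shortest paths is the usual way to bound the VC dimension of balls in planar graphs (Chepoi et al., 2007). Counting separated wires through a surface recalls Kolmogorov and Barzdin (1967). Our examples use the warped products of Bishop and O'Neill (1969), and open the angle around a submanifold of codimension two as do Gromov and Thurston (1987). In dimension six, we use the dual form of the weak $(1,1)$ inequality due to Davie and Øksendal (1982). Mixing hard finite examples to get arbitrarily slow rates is classical (Devroye, 1982).

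## 4. Examples of Cartan-Hadamard Manifolds

We now construct the manifolds used for the lower bounds. The proofs are given in Appendix C.

### 4.1 Warped Products

Let $d\ge4$ and $k=d-2$. On $\mathbb R^k\times\mathbb R^2$, with polar coordinates $(r,\omega)$ and $(\rho,\theta)$, set
$$g_0=\mathrm d\rho^2+\cosh^2\!\rho\,\big(\mathrm dr^2+\tau(r)^2\mathrm d\omega^2\big)+\sigma(\rho)^2\mathrm d\theta^2,$$
$$\sigma(\rho)=\sinh\rho+\sum_{m\ge1}A_m\varphi(\rho-\rho_m),\qquad\tau(r)=\sinh r+\sum_{m\ge1}A'_m\varphi(r-r_m).$$
Here $A_m,A'_m\ge0$, and the positive thresholds $\rho_m,r_m$ increase to infinity. The function $\varphi$ vanishes on $(-\infty,0]$, and $\varphi(x)=\int_0^x\sinh(x-s)e^{-1/s}\mathrm ds$ for $x>0$. If all the coefficients vanish, this is the hyperbolic space $\mathbb H^d$. We write $\|u\|_{C^2}=\sup(|u|+|\nabla u|+|\nabla^2u|)$.

**Lemma 3.** *If $u$ is smooth and $\|u\|_{C^2}\le1/4$ with respect to $g_0$, then $e^{2u}g_0$ is a Cartan-Hadamard metric of sectional curvature at most $-1/4$.*

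A large coefficient $A_m$ pulls apart half-hyperplanes $\{\theta=\text{const}\}$ which are very close near $o$. Each of them can then carry its own conformal perturbation.

### 4.2 Prescribing Busemann Functions

Let $D=\{y\in\mathbb R^k:|y|<1/2\}$ and $b(y)=-\frac12\log(1-|y|^2)$. In codimension two, any small perturbation of $b$ is a Busemann function up to a quadratic error.

**Proposition 4.** *Let $d\ge4$. There are constants $a_m,C_m>0$, $m\ge1$, with the following property. Let $\mathcal F_m\subset C_c^\infty(D)$ be arbitrary finite sets of functions of $C^2$ norm at most $a_m$. Then there are a $d$-dimensional Cartan-Hadamard manifold of curvature at most $-1/4$, hyperbolic on $\mathbb B_3$, and an embedding $\iota:D\to\mathbb B_1$, such that every $\psi\in\mathcal F_m$ satisfies*
$$\|B^v\circ\iota-b-\psi-c\|_\infty\le C_m\|\psi\|_\infty^2\quad\text{for some }v\in S_o,\ c\in\mathbb R.$$

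### 4.3 Shattering Large Sets

Using both warping functions, we can shatter sets of any size with a margin fixed in advance.

**Proposition 5.** *Let $d\ge4$ and let $Q$ be either projection. There are numbers $R_m,\varepsilon_m>0$ and $\ell_m\in\mathbb R$ with the following property. For any positive integers $N_m$, some $d$-dimensional Cartan-Hadamard manifold of curvature at most $-1/4$ contains sets $X_m\subset\mathbb B_{R_m}$ of size $N_m$ such that, for every $S\subset X_m$, some $v\in S_o$ satisfies*
$$Q^v\ge\ell_m+\varepsilon_m\ \text{ on }S,\qquad Q^v\le\ell_m\ \text{ on }X_m\setminus S.$$

## 5. Statistical Properties

We can now state the main results, which are proved in Appendix D.

**Sample Complexity.** We start with compactly supported measures on a fixed manifold.

**Theorem 6.** *Let $p\ge1$.*

1. *On every Cartan-Hadamard manifold of dimension $d$, and for every $R>0$,*
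$$\sup_{\mu\in\mathcal P(\mathbb B_R)}\mathbb E\,\mathrm{MH}_p(\hat\mu_n,\mu)=\begin{cases}O(n^{-1/(2p)})&\text{if }d<4p+2,\\ O(n^{-1/(2p)}(\log n)^{1/p})&\text{if }d=4p+2,\\ o(n^{-2/(d-2)})&\text{if }d>4p+2.\end{cases}$$
*The first bound holds in every dimension if the curvature is bounded below.*

2. *Let $d\ge6$ and $\delta_n\to0$. There are a $d$-dimensional Cartan-Hadamard manifold of curvature at most $-1/4$, hyperbolic on $\mathbb B_3$, and $\mu\in\mathcal P(\mathbb B_1)$ such that, for all large $n$,*
$$\mathbb E\,\mathrm{MH}_1(\hat\mu_n,\mu)\ge\begin{cases}\delta_n\sqrt{\log n/n}&\text{if }d=6,\\ \delta_n\,n^{-2/(d-2)}&\text{if }d\ge7.\end{cases}$$

The rate $n^{-1/(2p)}$ is attained by the uniform measure on two points, so the exponent is exact for every $p$ and $d$. For $d>4p+2$, even the little $o$ cannot be quantified. In the examples, the data lie in a region isometric to a hyperbolic ball, and the loss is caused entirely by the geometry away from the data.

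**Moment Bounds.** The bound of Bonet et al. depends on $\mathcal M$ and $\mu$ only through $M_q(\mu)=\int d(o,x)^q\mathrm d\mu(x)$. For max-sliced distances, bounds of this kind stop at dimension three.

**Theorem 7.** *Let $\mathrm M$ be either $\mathrm{MH}$ or $\mathrm{MG}$.*

1. *Let $d\le3$ and $n\ge2$. Set $\eta_n=n^{-1/2}\log n$ for $\mathrm{MH}$, and $\eta_n=(n^{-1/2}\log n)^{1/3}$ for $\mathrm{MG}$. With an absolute constant $C$, we have $\mathbb E\,\mathrm M_1(\hat\mu_n,\mu)\le CR\eta_n$ for all $\mu\in\mathcal P(\mathbb B_R)$. For any $\mu$ and any $q>1$,*
$$\mathbb E\,\mathrm M_1(\hat\mu_n,\mu)\le CM_q(\mu)^{1/q}\eta_n^{1-1/q}.$$

2. *Let $d\ge4$. There is $c>0$ such that, for each $n$, some $d$-dimensional Cartan-Hadamard manifold carries $\mu\in\mathcal P(\mathbb B_1)$ with $\mathrm M_1(\hat\mu_n,\mu)\ge c$ almost surely.*

3. *Let $d\ge4$, $\delta_n\to0$, and let $\Theta:\mathbb R_+\to\mathbb R_+$ be non-decreasing. Some $d$-dimensional Cartan-Hadamard manifold of curvature at most $-1/4$ carries a probability measure $\mu$ with $\int\Theta(d(o,x))\,\mathrm d\mu(x)<\infty$ and*
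$$\mathbb E\,\mathrm M_1(\hat\mu_n,\mu)\ge\delta_n\quad\text{for all large }n.$$

With $\Theta(t)=e^{t^2}$, we get sub-Gaussian measures for which the average error over directions is $O(n^{-1/2})$, while the error in the worst direction decays as slowly as we wish. By (1) and Jensen's inequality, all our lower bounds also hold in expectation between two independent samples from $\mu$.

**Limit Distributions.** The threshold for the central limit theorem is also exact.

**Corollary 8.** *If $d\le5$, then $\sqrt n\,\mathrm{MH}_1(\hat\mu_n,\mu)$ converges in distribution for every compactly supported $\mu$. For every $d\ge6$, there is a compactly supported example for which it tends to infinity in probability.*

## 6. Future Works and Discussions

We showed that the dimension-free rate of CHSW relies on averaging over directions, and we measured the cost of taking a maximum instead. By Theorem 6, compactly supported data are not affected when the curvature is bounded below. This covers hyperbolic spaces, affine-invariant SPD matrices and their products. It would be interesting to find the exact rate under a prescribed growth of the curvature.

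We did not determine the optimal logarithmic factors, nor whether the exponent $1/6$ for geodesic projections in dimension three can be raised to $1/2$. Finally, our lower bounds concern the empirical measure, and we make no claim about other estimators.

## Appendix A. Useful Lemmas

**Lemma 9.** *The map $v\mapsto B^v$ is continuous from $S_o$ to $C^2_{\rm loc}(\mathcal M)$. Moreover, for $T>0$,*
$$0\le d(x,\gamma_v(T))-T-B^v(x)\le d(o,x)^2/(2T).\tag{4}$$

*Proof.* The left inequality follows from the triangle inequality. The convex function $c(t)=d(x,\gamma_v(t))^2-t^2$ has asymptotic slope $2B^v(x)$, so $c(T)\le c(0)+2TB^v(x)$. Since $d(x,\gamma_v(T))-T\le c(T)/(2T)$, the right inequality follows.

The vector $-\nabla B^v(x)$ is the initial velocity of the ray from $x$ asymptotic to $\gamma_v$, and is continuous in $(v,x)$. By Heintze and Im Hof (1977, Proposition 3.1), $B^v$ is $C^2$ and $\nabla_w\nabla B^v=-J'(0)$, where $J$ is the bounded Jacobi field along this ray with $J(0)=w$. Let $J_T$ be the Jacobi field with $J_T(0)=w$ and $J_T(T)=0$. Convexity of the norms gives $|J'(0)-J_T'(0)|\le|J(T)|/T\le|w|/T$. As $J_T'(0)$ is continuous in $(v,x,w)$, so is $J'(0)$. ∎

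**Lemma 10.** *Let $\mathcal F$ be a class of functions bounded by 1, with uniform-norm entropy $H$. For every integer $J\ge0$,*
$$\mathbb E\sup_{f\in\mathcal F}W_p^p(f_\#\hat\mu_n,f_\#\mu)\le C_p\Big(2^{-Jp}+n^{-1/2}\Big(1+\sum_{j=0}^J2^{-jp}\sqrt{H(2^{-j})}\Big)\Big).$$

*Proof.* Let $\mathcal F_j\subset\mathcal F$ be a minimal $2^{-j}$-net, and let $Z_j=\max_{f\in\mathcal F_j}W_1(f_\#\hat\mu_n,f_\#\mu)$. By (2),
$$\mathbb EZ_j\le Cn^{-1/2}\Big(1+\sum_{i=0}^j2^{-i}\sqrt{H(2^{-i})}\Big).$$
Let $\Delta_f$ be the difference of the quantile functions of $f_\#\hat\mu_n$ and $f_\#\mu$, so that $W_p^p=\int_0^1|\Delta_f|^p$. If $f_j\in\mathcal F_j$ is closest to $f$, then $|\Delta_f-\Delta_{f_j}|\le2^{1-j}$. Taking $j=J$ settles the case $p=1$.

Let $p>1$. Where $2^{2-j}<|\Delta_f|\le2^{3-j}$, we have $|\Delta_f|\le2|\Delta_{f_j}|$. Hence
$$\int_0^1|\Delta_f|^p\le2^{(2-J)p}+2\sum_{j=0}^J2^{(3-j)(p-1)}Z_j.$$
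Take expectations and exchange the two sums. ∎

**Lemma 11.** *Consider a warped product $X\times_fY$ with $Y$ compact, and a smooth $\zeta:Y\to[0,1]$. There is $L_\zeta$ such that, if $|\nabla\log f|\le\kappa$ and $f\ge L_\zeta$ on the support of $\phi\in C^\infty_c(X)$, then*
$$\|\phi\zeta\|_{C^2}\le2(1+\kappa)\|\phi\|_{C^2}.$$

*Proof.* For $U,U'$ tangent to $X$ and $V,V'$ tangent to $Y$, the Hessian of $u=\phi\zeta$ is given by
$$\nabla^2u(U,U')=\zeta\nabla^2\phi(U,U'),\qquad\nabla^2u(U,V)=(U\phi-\phi\,U\log f)\,V\zeta,$$
$$\nabla^2u(V,V')=\phi\,\nabla_Y^2\zeta(V,V')+\zeta\langle\nabla\log f,\nabla\phi\rangle\langle V,V'\rangle.$$
A unit vector tangent to $Y$ has length $1/f$ for the metric of $Y$. So if $f\ge L\ge1$, then $\|u\|_{C^2}\le(1+\kappa)(1+C_\zeta/L)\|\phi\|_{C^2}$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 1

Fix $v_0\in S_o$ and $x_0\in\mathbb B_R$. Follow the ray from $x_0$ asymptotic to $\gamma_{v_0}$ for unit time. Let $\Sigma$ be a small closed smooth $(d-1)$-disc centered at the point reached, and orthogonal to the ray there. By continuity and transversality, there are a unit normal field $\mathbf n$ on $\Sigma$ and neighborhoods $V\ni v_0$, $U\ni x_0$ such that, for all $v\in V$:

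- $\langle\nabla B^v,\mathbf n\rangle>0$ on $\Sigma$;
- every ray starting in $U$ and asymptotic to $\gamma_v$ meets $\Sigma$.

Let $v\ne w$ belong to $V$, and set $F=B^v-B^w$. At an interior critical point of $F|_\Sigma$, the unit vectors $\nabla B^v$ and $\nabla B^w$ would have the same tangential part and positive normal parts. They would thus be equal, so $\gamma_v$ and $\gamma_w$ would be asymptotic, contradicting $v\ne w$. Hence $F|_\Sigma$ attains its extrema on $\partial\Sigma$.

Now let $x\in U$, and let $y\in\Sigma$ lie on the ray from $x$ asymptotic to $\gamma_w$. Then $B^w(x)=B^w(y)+d(x,y)$ and $B^v(x)\le B^v(y)+d(x,y)$, so $F(x)\le F(y)$. Exchanging $v$ and $w$, we obtain
$$\sup_U|B^v-B^w|\le\max_{\partial\Sigma}|B^v-B^w|.\tag{5}$$

By Lemma 9, the restrictions $B^v|_{\partial\Sigma}$, $v\in S_o$, form a compact subset of $C^2(\partial\Sigma)$. Cover it by finitely many $C^2$ balls of radius $\eta$. For $d\ge3$, its uniform-norm entropy is then at most $C_\eta+C(\eta/\varepsilon)^{(d-2)/2}$. Since $\eta$ is arbitrary, the entropy is $o(\varepsilon^{-(d-2)/2})$. For $d=2$, $\partial\Sigma$ has two points and the entropy is logarithmic.

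For fixed $v_0$, cover $\mathbb B_R$ by finitely many sets $U$ and intersect the corresponding sets $V$. By (5), the claimed bound holds for the directions in this neighborhood of $v_0$. Finitely many such neighborhoods cover $S_o$.

Finally, if the curvature is at least $-\kappa^2$ with $\kappa>0$, then (4) and Rauch's theorem give $|B^v-B^w|\le R^2/(2T)+Ce^{\kappa T}|v-w|$ on $\mathbb B_R$. Taking $T=R^2/\varepsilon$ yields $H(\varepsilon)=O(1/\varepsilon)$. ∎

### B.2 Proof of Proposition 2

Let $x_1,\dots,x_N\in\mathbb B_1$ be $\varepsilon$-shattered with levels $\ell_i$. Then $\varepsilon\le2$, so we may assume $N\ge5$. For each edge $e=\{i,j\}$ of the complete graph $K_N$, choose $y_e$ such that $f_{y_e}$ realizes the set $S=e$. Let $\pi_e$ be the path $[x_i,y_e]\cup[y_e,x_j]$. Let $\mathcal C_e$ be the union of the segments from $o$ to the points of $\pi_e$.

*Step 1: paths of disjoint edges are separated.* Let $e,e'$ be disjoint, $i\in e$, $j\in e'$, $w\in[x_i,y_e]$ and $w'\in[x_j,y_{e'}]$. The triangle inequality gives
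$$f_w(x_j)-f_w(x_i)\ge f_{y_e}(x_j)-f_{y_e}(x_i)\ge\ell_j-\ell_i+\varepsilon.$$
Likewise $f_{w'}(x_i)-f_{w'}(x_j)\ge\ell_i-\ell_j+\varepsilon$. Adding the two, we get $\|f_w-f_{w'}\|_\infty\ge\varepsilon$.

*Step 2: an $\varepsilon$-separated subset of $\{f_w:w\in\mathcal C_e\}$ has at most $C\varepsilon^{-2}$ elements.* For $x\in\mathbb B_1$, let $\xi_x$ be the gradient of $d(x,\cdot)$. At a point $w$ with $d(o,w)=s$, the 1-Lipschitz property of $\log_w$ gives
$$|\xi_x-\xi_o|\le\min\Big\{2,\frac2s\Big\}\le\frac4{1+s},\qquad|\langle\xi_x-\xi_o,\xi_o\rangle|=\tfrac12|\xi_x-\xi_o|^2\le\frac8{(1+s)^2}.$$
So if $w$ moves with radial speed $a$ and tangential speed $a'$, then $f_w(x)$ changes at rate at most
$$8a(1+s)^{-2}+4a'(1+s)^{-1}.\tag{6}$$
At the singular points $w\in\{o,x\}$ we have $s\le1$, and (6) follows from the 2-Lipschitz dependence on $w$.

Parametrize $[x_i,y_e]$ by arclength as $z(l)$, and put $R(l)=d(o,z(l))$. Then $1+R(l)\ge(1+l)/2$. Let $w(l,s)$ be the point of $[o,z(l)]$ at distance $\min\{s,R(l)\}$ from $o$. By (6), $|\partial_sf_{w(l,s)}(x)|\le8(1+s)^{-2}$.

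The velocity $z'(l)=\xi_{x_i}$ has tangential part at most $4/(1+R)$. If $s>R$, then $w=z$, and (6) gives $|\partial_lf_w(x)|\le24(1+R)^{-2}$. If $s<R$, then $\partial_lw$ is tangential, and has norm at most $\frac sR\frac4{1+R}$ by convexity of Jacobi fields. Then (6) gives $|\partial_lf_w(x)|\le16(1+R)^{-2}$. In both cases, $|\partial_lf_w(x)|\le96(1+l)^{-2}$.

Thus $f_{w(l,s)}$ is a Lipschitz function of $(\frac1{1+l},\frac1{1+s})$ on a rectangle in $[0,1]^2$, with an absolute constant. The same holds for $[x_j,y_e]$, and Step 2 follows.

*Step 3: some cone meets many paths.* For any continuous map from $K_5$ to the plane, two disjoint edges have intersecting images (van Kampen-Flores theorem; see Matoušek, 2003). Take five indices. If their ten paths avoid $o$, project them radially to $S_o\subset S^2$. The projected paths are piecewise smooth, so they miss a point of $S^2$ and the theorem applies. Two points with the same projection lie on one ray from $o$. So there are disjoint edges $e,e'$ on these indices with $\pi_e\cap\mathcal C_{e'}\ne\emptyset$. This is also true if some $\pi_e$ contains $o$.

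Each such pair belongs to $N-4$ sets of five indices, so there are at least $\binom N4/5$ pairs. Hence one cone $\mathcal C_{e'}$ meets the paths of at least $(N-2)(N-3)/60$ edges disjoint from $e'$. Each of these edges shares a vertex with fewer than $2(N-3)$ of them, itself included. We can therefore select at least $(N-2)/120$ pairwise disjoint ones. Steps 1 and 2 now give $(N-2)/120\le C\varepsilon^{-2}$. ∎

## Appendix C. Proofs of Section 4

We rely on two observations.

**(O1)** On a compact subset of $(\rho_m,\rho_{m+1})$, the ratio $\sigma'/\sigma$ is at most the largest logarithmic derivative of $\sinh$ and of the functions $\varphi(\cdot-\rho_j)$, $j\le m$. This bound does not depend on the coefficients, whereas $\sigma\to\infty$ there as $A_m\to\infty$. The same holds for $\tau$.

**(O2)** The hyperplanes $\mathcal H_\theta=\mathbb R^k\times\mathbb Re^{i\theta}$ and the planes $\Pi_{\omega,\theta}=\mathbb R\omega\times\mathbb Re^{i\theta}$ are fixed sets of isometries of $g_0$, hence totally geodesic. They remain so for $e^{2u}g_0$ when $\nabla u$ is tangent to them. Under the assumptions of Lemma 3, distances and projections can then be computed inside them.

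### C.1 Proof of Lemma 3

The metric $g_0$ is smooth because $\sigma=\tau=\sinh$ near 0. It is complete because it dominates the hyperbolic metric. From $\varphi''\ge\varphi$ we get $\sigma''\ge\sigma$ and $\tau''\ge\tau$. Hence $\tau'^2-\tau^2$ and $\sigma'\sinh\rho-\sigma\cosh\rho$ are non-decreasing, which gives $\tau'^2\ge1+\tau^2$ and $\sigma'\tanh\rho\ge\sigma$.

We apply the curvature formula for warped products three times.

- The sectional curvatures $K_1$ of $\mathrm dr^2+\tau^2\mathrm d\omega^2$ are convex combinations of $-\tau''/\tau$ and $(1-\tau'^2)/\tau^2$.
- After adding the variable $\rho$, the curvatures $K_2$ are convex combinations of $-1$ and $(K_1-\sinh^2\rho)/\cosh^2\rho$.
- After adding $\theta$, they are convex combinations of $K_2$ and values of $-\nabla^2\sigma/\sigma$ on unit vectors. The eigenvalues of $\nabla^2\sigma$ are $\sigma''$ and $\sigma'\tanh\rho$.

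All these quantities are at most $-1$, and the bound extends to the axes by continuity. For $g_0$-orthonormal $U,V$, the curvature of the complete metric $e^{2u}g_0$ is
$$e^{-2u}\big(K_{g_0}(U,V)-\nabla^2u(U,U)-\nabla^2u(V,V)+(Uu)^2+(Vu)^2-|\nabla u|^2\big).$$
This is at most $-\frac12e^{-1/2}<-\frac14$. ∎

### C.2 Proof of Proposition 4

Take $\tau=\sinh$ and $\rho_m=3m$. Each $\mathcal H_\theta$ is then a copy of $\mathbb H^{k+1}$. We write its metric as $G=\mathrm dt^2+e^{-2t}|\mathrm dy|^2$, with $o=(0,0)$ and $\sinh\rho=\sinh t+|y|^2e^{-t}/2$. The set $\{\rho=0\}=\{|y|^2+e^{2t}=1\}$ is common to all the $\mathcal H_\theta$. Let $\iota(y)$ be its point with $t=-b(y)$, which lies at distance $\operatorname{artanh}|y|<1$ from $o$.

Fix $m$ and $\psi\in\mathcal F_m$, and put $T=3m+2$. Below, $C_m$ depends only on $m$ and $d$, and $a_m$ is taken small in terms of $m$ and $d$.

*Step 1: a Hamilton-Jacobi solution.* Let $\alpha_0(z)=(1-|z|^2)/2$. By the implicit function theorem, the equation $q-\frac12|q|^2z=\nabla\psi(z)$ has a smooth solution $q(z)$ with $|q|\le2|\nabla\psi|$ and $\|q\|_{C^1}\le C\|\psi\|_{C^2}$. For $0\le\alpha\le e^{2T}$, the map $z\mapsto y=z-(\alpha-\alpha_0(z))q(z)$ is $C^1$-close to the identity and equals it outside $D$. It is therefore a diffeomorphism, and we can define
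$$\Psi(\alpha,y)=\psi(z)-\tfrac12(\alpha-\alpha_0(z))|q(z)|^2.$$
Differentiating gives $\mathrm d\Psi=q\cdot\mathrm dy+\frac12|q|^2\mathrm d\alpha$. Hence
$$\partial_\alpha\Psi=\tfrac12|\nabla_y\Psi|^2,\qquad\Psi(\alpha_0(y),y)=\psi(y)\ \text{ on }D,\qquad\|\Psi\|_{C^2}\le C_ma_m.$$
Since $\|\nabla\psi\|_\infty^2\le4\|\psi\|_\infty\|\nabla^2\psi\|_\infty$, we also have $|\Psi|+|\nabla_y\Psi|^2\le C_m\|\psi\|_\infty$.

*Step 2: the conformal factor.* Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 for $t\le T-1$ and to 0 for $t\ge T$. Set
$$\alpha(t)=\int_{-\infty}^t\chi(s)e^{2s}\mathrm ds,\qquad U=\chi(t)\Psi(\alpha(t),y),\qquad F=U-t,\qquad e^{2\phi}=1-2\chi'(t)\Psi(\alpha(t),y).$$
On $\iota(D)$ we have $\alpha(t)=\alpha_0(y)$, so $F\circ\iota=b+\psi$. The function $\phi$ satisfies $\|\phi\|_{C^2}\le C_ma_m$. It is supported in $\{|y|\le\frac12,\ T-1\le t\le T\}$, a fixed compact subset of $\{\rho_m<\rho<\rho_{m+1}\}$.

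As $\partial_tU=\chi'\Psi+\frac12\chi^2e^{2t}|\nabla_y\Psi|^2$, the gradient terms cancel in
$$|\mathrm dF|_G^2=(1-\partial_tU)^2+\chi^2e^{2t}|\nabla_y\Psi|^2=e^{2\phi}+(\partial_tU)^2.$$
For the metric $e^{2\phi}G$, we thus have $1\le|\mathrm dF|\le1+\eta$ with $\eta=C_m\|\psi\|_\infty^2$.

Let $L$ be the distance to $\{t\ge T\}$ for this metric. On $\{t\le T\}$,
$$L\le F+T\le(1+\eta)L.\tag{7}$$
The right inequality holds because $F=-T$ on $\{t=T\}$. For the left one, follow $-\nabla F$ at unit speed. Then $F$ decreases at rate at least 1 and is bounded below on $\{t\le T\}$. So the path reaches $\{t=T\}$, and does so within time $F+T$.

*Step 3: the manifold.* Give each pair $(m,\psi)$ an angle $\theta_{m,\psi}$ and a cutoff $\zeta_{m,\psi}(\theta)$ equal to 1 near this angle. Choose the cutoffs with pairwise disjoint supports in $(0,\pi)$. The sum $u=\sum\phi_{m,\psi}\zeta_{m,\psi}$ is locally finite. By (O1) and Lemma 11, we get $\|u\|_{C^2}\le1/4$ by choosing first $a_m$ small, independently of the families $\mathcal F_j$, and then $A_m$ large. Lemma 3 applies, and the metric is hyperbolic on $\{\rho\le3\}\supset\mathbb B_3$.

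By (O2), the hyperplane of angle $\theta_{m,\psi}$ is totally geodesic, with metric $e^{2\phi}G$. Its vertical half-lines in $\{t\ge T\}$ are mutually asymptotic rays. Their Busemann function $\beta$ can be normalized to equal $T-t$ there. On $\{t\le T\}$ we have $\beta\le L$, since $\beta$ is 1-Lipschitz. Conversely, the asymptotic ray from such a point $x$ crosses $\{t=T\}$, necessarily at time $\beta(x)$. Thus $\beta=L$ on $\{t\le T\}$.

For the corresponding direction $v\in S_o$, we have $B^v=\beta-\beta(o)$ on this hyperplane. Since $L\le F+T\le C_m$ on $\iota(D)$, (7) concludes. ∎

### C.3 Proof of Proposition 5

*Step 1: a planar configuration.* Write $\mathbb H^2$ as $\mathbb R^2$ with the metric $G=\mathrm d\rho^2+\cosh^2\rho\,\mathrm dr^2$. The geodesic leaving $o$ at angle $\alpha\in(0,\pi/2)$ from the $r$-axis satisfies $\sinh\rho=\sin\alpha\sinh t$ and $\tanh r=\cos\alpha\tanh t$. Both coordinates have positive derivatives along it.

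We claim that there are arbitrarily large $r_*,\rho_*$, together with such a geodesic $\gamma_v$, a point $x$ with non-negative coordinates, a time $T_*\in(0,\infty]$, and $\phi\in C_c^\infty(\{r>r_*,\rho>\rho_*\})$, such that:

- (a) $\rho(x)<\rho_*$, and $r\le r_*$ on $\gamma_v([0,T_*))$;
- (b) for all small $s>0$, the values of $Q^v(x)$ for $G$ and for $e^{2s\phi}G$ differ;
- (c) $T_*=\infty$ if $Q=B$, and both values lie in $(0,T_*)$ if $Q=P$.

For $Q=B$, take any $r_*,\rho_*>0$, and let $\gamma_v$ be asymptotic to the half-line $\{r=r_*,\rho\ge0\}$. Let $x$ have coordinates $r=r_*+1$, $\rho=0$. The ray from $x$ asymptotic to $\gamma_v$ stays in $\{r>r_*\}$, and $\rho\to\infty$ along it. Choose $\phi\le0$, negative somewhere on this ray. The segments $[x,\gamma_v(t)]$ converge to the ray. Measuring them in the new metric shows that $B^v(x)$ decreases by at least the integral of $1-e^{s\phi}$ along the ray, which is positive.

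For $Q=P$, take any point $z=\gamma_v(t_0)$ with both coordinates large. Draw a short segment $[z,x]$ orthogonal to $\gamma_v$, along which $r$ increases and $\rho$ decreases, and let $z'$ be its midpoint. Choose $r_*\in(r(z),r(z'))$, $\rho_*\in(\rho(x),\rho(z'))$, and $T_*$ slightly larger than $t_0$. Then (a) holds.

Let $\vartheta$ be the polar angle at $x$, measured from $[x,z]$. Set $\phi=\vartheta\chi$, where $\chi\ge0$ is a bump at $z'$ with small support. The distance $d_s(x,\gamma_v(t))$ for $e^{2s\phi}G$ is smooth near $(s,t)=(0,t_0)$, and
$$\partial_sd_s(x,\gamma_v(t))\big|_{s=0}=\vartheta(\gamma_v(t))\int_{[x,\gamma_v(t)]}\chi.$$
At $(0,t_0)$ we therefore have $\partial_td_s=0$, $\partial_t^2d_s>0$ and $\partial_t\partial_sd_s\ne0$. By the implicit function theorem, the minimizer moves with non-zero speed. This proves (b) and (c).

*Step 2: the constants.* Apply the claim repeatedly to get $(r_m,\rho_m,v_m,x_m,T_m,\phi_m)$, with thresholds increasing to infinity and $\operatorname{supp}\phi_m\subset(r_m,r_{m+1})\times(\rho_m,\rho_{m+1})$. By (O1), the logarithmic gradients of the warping functions $\tau\cosh\rho$ and $\sigma$ are bounded on this support by some $\kappa_m$, whatever the coefficients. Multiply $\phi_m$ by a small positive constant, so that (b) and (c) hold with $s=1$ and
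$$4(1+\kappa_m)^2\|\phi_m\|_{C^2}\le1/4.$$
Write the two values in (b) as $\ell_m-\varepsilon_m<\ell_m+2\varepsilon_m$, and set $R_m=d_G(o,x_m)$. None of these choices involves the sizes $N_m$.

*Step 3: the manifold.* Suppose that the coefficients of index less than $m$ are chosen, and let $\delta>0$ be small. Pick distinct $\omega_1,\dots,\omega_{N_m}$ in an open cap of $S^{k-1}$ of diameter $\delta$. This is where $d\ge4$ is needed. For $S\subset\{1,\dots,N_m\}$, pick distinct angles $\theta_S$ in an open subinterval of $(2^{-m-1},2^{-m})$ of length $\delta$. Take cutoffs $\zeta_i(\omega)$ and $\zeta_S(\theta)$, equal to 1 near these points, with disjoint supports in the cap and in the interval. Set
$$u_m=\phi_m(r,\rho)\sum_{i,S}e_{iS}\,\zeta_i(\omega)\zeta_S(\theta),\qquad e_{iS}\in\{0,1\}.$$
Two applications of Lemma 11 give $\|u_m\|_{C^2}\le1/4$ once $A'_m$ and $A_m$ are large. The $u_m$ have disjoint, locally finite supports, so Lemma 3 applies to $u=\sum_mu_m$.

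By (O2), the plane $\Pi_{\omega_i,\theta_S}$ is totally geodesic, with metric $e^{2e_{iS}\phi_m}G$. Let $x_{iS}$ and $v_{iS}$ be the copies of $x_m$ and $v_m$ in it. We have $x_{iS}\in\mathbb B_{R_m}$, because $[o,x_m]$ avoids the support of $\phi_m$. Choose $e_{iS}$ so that $Q^{v_{iS}}(x_{iS})$ equals $\ell_m+2\varepsilon_m$ if $i\in S$, and $\ell_m-\varepsilon_m$ otherwise.

Let $X_m=\{x_{i\emptyset}:1\le i\le N_m\}$, and associate to $S$ the direction $v_{1S}$. Moving along the angular variables and using (a) and $e^u\le2$, we get, for $0\le t<T_m$,
$$d(x_{i\emptyset},x_{iS})\le2\sigma(\rho_m)\delta,\qquad d(\gamma_{v_{1S}}(t),\gamma_{v_{iS}}(t))\le2\tau(r_m)\cosh(t)\,\delta.$$
The numbers $\sigma(\rho_m)$ and $\tau(r_m)$ involve only earlier coefficients. So on compact subsets of $[0,T_m)$, the convex function $t\mapsto d(x_{i\emptyset},\gamma_{v_{1S}}(t))$ is within $O(\delta)$ of $t\mapsto d(x_{iS},\gamma_{v_{iS}}(t))$, uniformly in all later choices. The latter is one of two fixed planar functions.

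It remains to choose $\delta$ so that $|Q^{v_{1S}}(x_{i\emptyset})-Q^{v_{iS}}(x_{iS})|\le\varepsilon_m$. For $Q=B$, this follows from (4) with $T=R_m^2/\varepsilon_m$. For $Q=P$, let $t_*$ be the planar minimizer, and fix $0<\eta\le\varepsilon_m$ with $t_*\pm\eta\in(0,T_m)$. The planar function is strictly larger at $t_*\pm\eta$ than at $t_*$. For small $\delta$ the same holds for the nearby convex function, whose minimizer therefore lies within $\eta$ of $t_*$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 6

*Upper bounds.* Rescale so that $R=1$, put $k=d-2$, and apply Lemma 10 with Proposition 1. If $k<4p$, or if the curvature is bounded below, the series converges and we let $J\to\infty$. If $k=4p$, take $J=\lceil\log_2n\rceil$.

If $k>4p$, the sum is $o(2^{J(k/4-p)})$. Taking $2^{-J}\asymp\eta n^{-2/k}$ gives $\mathbb E\,\mathrm{MH}_p^p\le(C\eta^p+o(1))n^{-2p/k}$ for every $\eta>0$, uniformly in $\mu$. Jensen's inequality concludes in all cases.

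*Lower bounds.* Let $\lambda$ be the uniform measure on a centered cube $E\subset\{|y|\le1/4\}$ of $\mathbb R^k$. Put $\varrho_n=n^{-2/k}$ if $k\ge5$, and $\varrho_n=\sqrt{\log n/n}$ if $k=4$. We claim that, for large $n$, there is a finite symmetric set $\mathcal G_n\subset C_c^\infty(D)$ of functions of $C^2$ norm at most 1 such that
$$\max_{\psi\in\mathcal G_n}\|\psi\|_\infty^2=o(\varrho_n),\qquad\mathbb E\max_{\psi\in\mathcal G_n}|(\hat\lambda_n-\lambda)\psi|\ge c\varrho_n.\tag{8}$$

Assume this for now. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_m$, we have $\delta_n\le ca_m/2$ and $2C_ma_m^2\max_{\mathcal G_n}\|\psi\|_\infty^2\le ca_m\varrho_n/2$. Apply Proposition 4 to $\mathcal F_m=\bigcup_{n_m\le n<n_{m+1}}a_m\mathcal G_n$, and set $\mu=\iota_\#\lambda$. For $n_m\le n<n_{m+1}$, (1) gives
$$\mathrm{MH}_1(\hat\mu_n,\mu)\ge\max_{\psi\in\mathcal G_n}|(\hat\lambda_n-\lambda)(b+a_m\psi)|-ca_m\varrho_n/2.$$
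Since $\mathcal G_n$ is symmetric, dropping $b$ cannot increase the maximum. The expectation is thus at least $ca_m\varrho_n/2\ge\delta_n\varrho_n$.

*Proof of (8) for $k\ge5$.* Split $E$ into at least $2n$ equal cubes of side $s\asymp n^{-1/k}$, with centers $y_j$. Fix a non-zero bump $\beta\ge0$ supported inside the centered unit cube, with $\|\beta\|_{C^2}\le1$. Let $\mathcal G_n$ consist of all the functions $\pm s^2\sum_{j\in S}\beta((\cdot-y_j)/s)$. When $S$ indexes the cubes containing no sample, $|(\hat\lambda_n-\lambda)\psi|\ge\frac12s^2\int\beta$.

*Proof of (8) for $k=4$.* Take powers of two $s_0\asymp n^{-1/6}$ and $s_1\asymp n^{-1/4}$. Let $\chi$ be a smooth, radial, non-increasing cutoff, equal to 1 on the unit ball, and set
$$\Gamma(y)=|y|^{-2}\big(\chi(y/s_0)-\chi(y/s_1)\big),\qquad X=\Gamma*(\hat\lambda_n-\lambda).$$
We have $\int\Gamma\le Cs_0^2$, $\int\Gamma^2\asymp\log n$ and $\int\Gamma^4\le Cn$. For $y\in E/2$ and $n$ large, this gives $\mathbb EX(y)^2\asymp\varrho_n^2$ and $\mathbb EX(y)^4\le C\varrho_n^4$. Let $\Omega$ be the larger, in Lebesgue measure, of the two sets $\{y\in E/2:\pm X(y)\ge c\varrho_n\}$. For $c$ small, the Paley-Zygmund inequality gives $\mathbb E|\Omega|\ge c$.

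The kernel $\nabla^2\Gamma$ is a sum of dyadic dilates $s^{-4}(\nabla^2\Gamma_0)(\cdot/s)$, for a fixed $\Gamma_0\in C_c^\infty(\mathbb R^4\setminus\{0\})$. Uniformly in $n$, its Fourier transform is therefore bounded and its gradient is $O(|y|^{-5})$. By the Calderón-Zygmund theorem (Stein, 1970, Chapter II), there is $C_0$ independent of $n$ such that $w=\sum_{i,j}\partial_i\partial_j\Gamma*\nu_{ij}$ satisfies
$$|\{|w|>t\}|\le C_0\|\nu\|_1/t$$
for every integrable matrix field $\nu$. By mollification, this extends to finite matrix-valued measures.

Suppose $|\Omega|>0$, and let $\mathcal K$ be the convex set of functions $0\le f\le\mathbf 1_\Omega$ with $\int f\ge|\Omega|/2$. Some $f\in\mathcal K$ satisfies $\|\nabla^2\Gamma*f\|_\infty<3C_0$. Otherwise, the Hahn-Banach theorem would give a measure $\nu$ of norm 1 with $\int fw\ge3C_0$ for all $f\in\mathcal K$. But the indicator of $\Omega\cap\{|w|\le2C_0/|\Omega|\}$ belongs to $\mathcal K$ and gives at most $2C_0$.

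For this $f$, the function $\psi=\Gamma*f$ lies in $C_c^\infty(D)$, with $\|\psi\|_{C^2}\le C$ and $\|\psi\|_\infty\le Cn^{-1/3}$. Moreover, $|(\hat\lambda_n-\lambda)\psi|=|\int fX|\ge c\varrho_n|\Omega|/2$. So (8) holds, with a smaller $c$, when $\mathcal G_n$ is a finite symmetric $1/n$-net for the uniform norm in
$$\{\psi\in C_c^\infty(D):\ \|\psi\|_{C^2}\le1,\ \|\psi\|_\infty\le n^{-1/3}\}.\qquad\blacksquare$$

### D.2 Proof of Theorem 7

*Part 1.* Rescale so that $R=1$. Proposition 2 and (3) give $I_n(\mathcal D)\le C\log n$. By (4), Busemann functions are uniform limits of elements of $\mathcal D$. The bound on $\mathrm{MH}_1$ then follows from (2).

For $\mathrm{MG}_1$, fix $0<h\le1$. For $v\in S_o$ and $t\in[-2,1]$, let
$$\chi_{v,t}=\min\Big\{1,\ h^{-2}\big(d(\cdot,\gamma_v(t))^2-d(\cdot,\gamma_v(t+h))^2\big)_+\Big\}.$$
Strong convexity of the squared distance gives $\mathbf 1_{\{P^v\ge t+h\}}\le\chi_{v,t}\le\mathbf 1_{\{P^v>t\}}$. Since $d(\cdot,\gamma_v(t))=f_{\gamma_v(t)}+|t|$, the function $\chi_{v,t}$ depends on $t$ and on two elements of $\mathcal D$, with Lipschitz constant $Ch^{-2}$. By (2), $Z=\sup_{v,t}|(\hat\mu_n-\mu)\chi_{v,t}|$ satisfies $\mathbb EZ\le Ch^{-2}n^{-1/2}\log n$.

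For $s\in[-1,1]$, we have $\hat\mu_n(P^v>s)\le\mu(P^v>s-h)+Z$, and likewise with the measures exchanged. Integrating in $s$ gives $\mathrm{MG}_1\le2h+4Z$. Take $h=(n^{-1/2}\log n)^{1/3}$.

For general $\mu$, project both measures onto $\mathbb B_R$. This gives $\mathbb E\,\mathrm M_1\le CR\eta_n+2M_q(\mu)R^{1-q}$, and we choose $R=(M_q(\mu)/\eta_n)^{1/q}$.

*Part 2.* In Proposition 5, associate to $S\subset X_m$ and its direction $v$ the function $f_S=\min\{\varepsilon_m,(Q^v-\ell_m)_+\}$. It takes values in $[0,\varepsilon_m]$ and equals $\varepsilon_m\mathbf 1_S$ on $X_m$. By (1), $\mathrm M_1(\hat\mu_n,\mu)\ge(\hat\mu_n-\mu)f_S$.

Take $N_1=2n$, let $\mu$ be uniform on $X_1$, and let $S$ be the set of sampled points. Then $(\hat\mu_n-\mu)f_S\ge\varepsilon_1/2$. Dividing distances by $R_1$ gives the claim with $c=\varepsilon_1/(2R_1)$.

*Part 3.* Choose weights $w_m>0$ with sum 1 and $\sum_mw_m(\Theta(R_m)+e^{R_m})<\infty$. Choose increasing integers $n_m\ge16/w_m$ such that $\delta_n\le\varepsilon_mw_m/4$ for $n\ge n_m$. Apply Proposition 5 with $N_m=2n_{m+1}$, and let $\mu=\sum_mw_m\mu_m$, where $\mu_m$ is uniform on $X_m$.

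Let $n_m\le n<n_{m+1}$, and write $\mu=w_m\mu_m+(1-w_m)\nu$. Generate each sample by first drawing one of these two components. Condition on these draws and on the $K$ points coming from $\mu_m$. Let $S$ be the set of these points, so that $|S|\le N_m/2$. The conditional expectation of $(\hat\mu_n-\mu)f_S$ is
$$\varepsilon_m\frac Kn-\varepsilon_mw_m\frac{|S|}{N_m}+\Big(w_m-\frac Kn\Big)\nu f_S\ \ge\ \varepsilon_m\Big(\frac Kn-\frac{w_m}2-\Big|\frac Kn-w_m\Big|\Big).$$
As $K$ is binomial with parameters $(n,w_m)$, we conclude that
$$\mathbb E\,\mathrm M_1(\hat\mu_n,\mu)\ge\varepsilon_m\big(w_m/2-\sqrt{w_m/n}\big)\ge\varepsilon_mw_m/4\ge\delta_n.\qquad\blacksquare$$

### D.3 Proof of Corollary 8

If $d\le5$, the class in (1) has uniform-norm entropy $O(\varepsilon^{-3/2})$ on the support of $\mu$, by Proposition 1. Its bracketing integral is finite, so it is Donsker (van der Vaart and Wellner, 1996, Section 2.5.2). The continuous mapping theorem concludes.

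If $d\ge6$, Theorem 6 with $\delta_n=(\log(n+1))^{-1/4}$ gives $\sqrt n\,\mathbb E\,\mathrm{MH}_1\to\infty$. Changing one sample changes $\mathrm{MH}_1$ by at most $2/n$. By the Efron-Stein inequality, $\sqrt n\,\mathrm{MH}_1$ has bounded variance, so it tends to infinity in probability. ∎

## References

- G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.
- R. Bishop and B. O'Neill. Manifolds of negative curvature. *Trans. Amer. Math. Soc.*, 1969.
- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. *Found. Comput. Math.*, 2025. arXiv:2403.00666.
- C. Bonet, L. Drumetz and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. arXiv:2403.06560, 2024.
- V. Chepoi, B. Estellon and Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 2007.
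- A. Davie and B. Øksendal. Analytic capacity and differentiability properties of finely harmonic functions. *Acta Math.*, 1982.
- I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.
- L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. PAMI*, 1982.
- M. Gromov and W. Thurston. Pinching constants for hyperbolic manifolds. *Invent. Math.*, 1987.
- E. Heintze and H.-C. Im Hof. Geometry of horospheres. *J. Differential Geom.*, 1977.
- Y. Jiang, X. Chang and C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242, 2026.
- A. Kolmogorov and Y. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 1967.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
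- J. Matoušek. *Using the Borsuk-Ulam Theorem*. Springer, 2003.
- S. Nietert, R. Sadhu, Z. Goldfeld and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- J. Xi and J. Niles-Weed. Distributional convergence of the sliced Wasserstein process. *NeurIPS*, 2022.
- X. Xu and Z. Huang. Central limit theorem for the sliced 1-Wasserstein distance and the max-sliced 1-Wasserstein distance. Preprint, 2022.
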